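\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\usepackage[hidelinks]{hyperref}

\newcommand{\scal}[2]{\langle #1,#2\rangle}
\newcommand{\GF}{\Gamma_0(X)}
\newcommand{\infconv}{\mathbin{\Box}}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Prox}{Prox}
\DeclareMathOperator{\Fix}{Fix}
\newcommand{\Id}{\mathrm{Id}}
\renewcommand{\theenumi}{(\roman{enumi})}
\renewcommand{\labelenumi}{\textup{\theenumi}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\begin{document}

\title{\textsf{Classical and phantom cycles of proximal mappings:\\
a proof by the contraction principle}}
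\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}\noindent
Bauschke and Wang extended a lemma of Simons to closed convex functions, and
with it described the classical and phantom cycles associated with an isometric
root of the identity. Their proof rests on the sum theorem for maximally
monotone operators and on Minty's theorem. We obtain the same results, under the
same hypotheses, from one application of Banach's contraction principle and the
Fenchel--Young inequality.
\end{abstract}

\section{Introduction}

The geometry conjecture on cycles of projections was settled by Alwadani,
Bauschke, Revalski and Wang \cite{ABRW}; see \cite{ABW} for proximal mappings.
In \cite{Simons1}, Simons reduces the conjecture to an existence lemma for
support functions, for which he offers three proofs: by a minimax theorem on a
weakly compact set, by Fan's inequality, and by maximal monotonicity. Bauschke
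and Wang \cite{BW} carry the third proof over to closed convex functions, and
Simons \cite{Simons2} streamlines and generalizes their argument. Both \cite{BW}
and \cite{Simons2} use the maximal monotonicity of subdifferentials, the sum
theorem, and Minty's theorem.

\emph{Contributions.}
We give a short proof of the extended Simons's lemma \cite[Lemma~3.1]{BW} and of
the resulting descriptions of classical and phantom cycles
\cite[Theorems~4.6 and~5.1]{BW}. It needs no maximal monotonicity, no minimax
theorem and no compactness. The point is that, for an isometric root $R$ of the
identity, the parallelogram law makes $(\Id+R)/2$ a strict contraction of
$(\Fix R)^\perp$. Composing it with a proximal mapping gives a contraction whose
unique fixed point is the vector sought in the lemma. The classical cycles are
then read off from one chain of two inequalities.

\emph{Notation and terminology.}
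We follow \cite{BC}. The space $X$ is a real Hilbert space, and $\GF$ consists
of the proper lower semicontinuous convex functions on $X$. For a function $g$,
we write $g^*$ for its \emph{Fenchel conjugate}, $\partial g$ for its
\emph{subdifferential}, and $\cl g$ for its largest lower semicontinuous convex
minorant. The symbol $\Box$ denotes \emph{infimal convolution}, and $\iota_C$ is
the \emph{indicator function} of a set $C$. The \emph{proximal mapping} of
$g\in\GF$ is $\Prox_g=(\Id+\partial g)^{-1}$.

\emph{Background and motivation.}
As in \cite{BW}, let $R\colon X\to X$ be a linear isometry with $R^m=\Id$ for
some integer $m\geq1$, and put
\[
S=R-\Id,\qquad Y=(\Fix R)^\perp,\qquad Q=\frac1m\sum_{i=1}^{m-1}iR^i .
\]
Thus $Y^\perp=\Fix R=\ker S$. A \emph{cycle} of $g\in\GF$ is a vector $z$ with
$z=\Prox_gRz$, that is, with $Sz\in\partial g(z)$. Its \emph{gap vector} is
$Sz$. We fix, once and for all,
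\begin{equation}\label{e:standing}
f\in\GF\ \text{ with }\ Y\cap\dom f^*\neq\varnothing,
\qquad\text{and set}\qquad h=\cl(f\infconv\iota_{Y^\perp}).
\end{equation}
The cycles of $f$, which need not exist, are called \emph{classical}. The cycles
of $h$ are the \emph{phantom cycles} of $f$.

Solving a strongly monotone problem by rewriting it as a contraction is an old
idea of Zarantonello \cite{Z} and of Lions and Stampacchia \cite{LS}. The closest
precedent for our use of it is in \cite{ABRW}, for projections and the right
shift. There, after existence has been proved by monotone operator theory, the
difference vectors are computed by fixed point iterations, which are shown to be
contractive for small $m$. Our map is of the same forward--backward type (see
Remark~\ref{r:compare}). Restricted to $Y$, it contracts for every $m$, and so
it can replace the existence theory.

\emph{Outline.}
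Section~\ref{s:mid} contains the linear estimate. In Section~\ref{s:simons} we
prove the extended Simons's lemma, and in Section~\ref{s:cycles} we determine
all phantom and classical cycles.

\section{The midpoint operator: a contraction on $Y$}\label{s:mid}

Define the \emph{midpoint operator}
\[
M=\tfrac12(\Id+R)=\Id+\tfrac12S .
\]
The first two items below are known from \cite{Simons1,BW}; we include their
proofs.

\begin{lemma}\label{l:linear}
Let $x\in X$ and $y\in Y$. Then:
\begin{enumerate}
\item\label{i:S} $Sx\in Y$ and $\scal{x}{Sx}=-\frac12\|Sx\|^2$.
\item\label{i:Q} $QSy=y$.
\item\label{i:M} $My\in Y$ and $\|My\|\leq\sqrt{1-m^{-2}}\,\|y\|$.
\end{enumerate}
\end{lemma}

\begin{proof}
\ref{i:S}: If $u\in\Fix R$, then $\scal{Sx}{u}=\scal{Rx}{Ru}-\scal{x}{u}=0$. For
the identity, expand $\|x+Sx\|^2=\|x\|^2$.

\ref{i:Q}: By \ref{i:S}, $R=\Id+S$ maps $Y$ into $Y$. So $w=\sum_{i=1}^mR^iy$
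lies in $Y\cap\Fix R=\{0\}$, and
\[
mQSy=\sum_{i=1}^{m-1}i\,(R^{i+1}y-R^iy)=mR^my-w=my .
\]

\ref{i:M}: By \ref{i:S}, $My\in Y$. Since $\|Q\|\leq m/2$, item \ref{i:Q} gives
$\|y\|\leq\frac m2\|Sy\|$. The parallelogram law now yields
\[
\|My\|^2=\|y\|^2-\tfrac14\|Sy\|^2\leq(1-m^{-2})\|y\|^2 . \qedhere
\]
\end{proof}

\section{The extended Simons's lemma by contraction}\label{s:simons}

We need two textbook facts; see \cite[Chapters~12, 13 and~16]{BC} and
\cite{Moreau}.

\begin{fact}[Fenchel, Moreau]\label{f:convex}
Let $g\in\GF$.
\begin{enumerate}
\item\label{i:FY} We have $g^{**}=g$. For all $x,v\in X$, the Fenchel--Young
inequality $\scal{x}{v}\leq g(x)+g^*(v)$ holds, and
\[
v\in\partial g(x)\iff\scal{x}{v}=g(x)+g^*(v)\iff x\in\partial g^*(v).
\]
\item\label{i:prox} $\Prox_g$ is single-valued, defined on all of $X$, and
nonexpansive.
\end{enumerate}
\end{fact}

Item \ref{i:prox} does not depend on Minty's theorem; its direct proof is
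recalled in Remark~\ref{r:compare}.

\begin{lemma}\label{l:h}
We have $h\in\GF$, $h\leq f$ and $h^*=f^*+\iota_Y$. Moreover,
$\ran\partial h\subseteq Y$, and $h(x+u)=h(x)$ for all $x\in X$ and
$u\in Y^\perp$.
\end{lemma}

\begin{proof}
Clearly $h\leq f\infconv\iota_{Y^\perp}\leq f$. The first two of these functions
have the same continuous affine minorants, hence the same conjugate. Therefore
\[
h^*(v)=\sup_{x\in X,\;u\in Y^\perp}\big(\scal{x+u}{v}-f(x)\big)
=f^*(v)+\iota_Y(v).
\]
This is finite for some $v$ by \eqref{e:standing}, so $h$ never takes the value
$-\infty$, and $h\in\GF$. By Fact~\ref{f:convex}\ref{i:FY},
$\ran\partial h\subseteq\dom h^*\subseteq Y$ and
$h(x)=\sup_{y\in Y}(\scal{x}{y}-f^*(y))$. The last formula gives the invariance.
\end{proof}

The next theorem comprises \cite[Lemmas~3.1 and~3.2]{BW}.

\begin{theorem}[extended Simons's lemma]\label{t:simons}
For $e\in Y$ the following conditions are equivalent, and exactly one vector
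$e=e_f\in Y$ satisfies them:
\begin{enumerate}
\item\label{i:a} $Se\in\partial h(e)$.
\item\label{i:b} $f^*(Se)-\scal{Se}{e}+h(e)=0$.
\item\label{i:c} $e\in\partial(f^*+\iota_Y)(Se)$.
\item\label{i:d} $(\forall y\in Y)\ \ f^*(Se)+\scal{y-Se}{e}\leq f^*(y)$.
\end{enumerate}
The vector $d=d_f=Se$ lies in $Y\cap\dom f^*$ and satisfies $e=Qd$. In
\ref{i:d} one may take $y=Sx$ for any $x\in X$.
\end{theorem}

\begin{proof}
As $Se\in Y$ and $h^*=f^*+\iota_Y$, conditions \ref{i:a}--\ref{i:c} are
equivalent by Fact~\ref{f:convex}\ref{i:FY}, and \ref{i:d} is \ref{i:c} written
out.

Set $T=\Prox_{h/2}\circ M$. By the definition of the proximal mapping,
\begin{equation}\label{e:T}
p=Ty\iff 2(My-p)\in\partial h(p).
\end{equation}
Since $M(Y)\subseteq Y$ and $\ran\partial h\subseteq Y$, this shows that $T$
maps the closed subspace $Y$ into itself. By Lemma~\ref{l:linear}\ref{i:M} and
Fact~\ref{f:convex}\ref{i:prox}, $T|_Y$ has Lipschitz constant
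$\sqrt{1-m^{-2}}<1$. Banach's contraction principle gives exactly one $e\in Y$
with $e=Te$. Because $2(Me-e)=Se$, \eqref{e:T} says that the equation $e=Te$ is
condition \ref{i:a}.

Finally, $f^*(d)$ is finite by \ref{i:b}, and the other assertions follow from
Lemma~\ref{l:linear}\ref{i:S}--\ref{i:Q}.
\end{proof}

\begin{remark}\label{r:compare}
\begin{enumerate}
\item The standard proof of Fact~\ref{f:convex}\ref{i:prox} runs as follows.
Since $g$ has a continuous affine minorant, $\varphi=g+\frac12\|\cdot-x\|^2$ is
bounded below. Convexity and the parallelogram law give
$\frac14\|a-b\|^2\leq\varphi(a)+\varphi(b)-2\inf\varphi$. Hence a minimizing
sequence is Cauchy, and its limit $p$ minimizes $\varphi$. Comparing $p$ with
$p+t(a-p)$ and letting $t\downarrow0$ gives $x-p\in\partial g(p)$. If also
$x'-p'\in\partial g(p')$, the two subgradient inequalities add up to
$\|p-p'\|^2\leq\scal{x-x'}{p-p'}$, so $\|p-p'\|\leq\|x-x'\|$.

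\item The forward step used in \cite[Section~7]{ABRW} is
$(1-\gamma)\Id+\gamma R-2\gamma P_{\Fix R}$, where $R$ is the right shift and
$P_{\Fix R}$ is the orthogonal projection. For $\gamma=1/2$ it agrees with $M$
on $Y$. The proof above shows that, for every $m$ and every $y\in Y$,
\[
\|T^ny-e\|\leq(1-m^{-2})^{n/2}\|y-e\|\qquad(n\geq1).
\]

\item The relation $R^m=\Id$ served only to provide a bounded operator $Q$ with
$QS=\Id$ on $Y$. With another contraction constant, the proof therefore covers
every linear isometry $R$ for which $S|_Y\colon Y\to Y$ has a bounded inverse.
This is the setting of \cite[Theorem~13]{Simons2}.
\end{enumerate}
\end{remark}

\section{Phantom and classical cycles and their gap vectors}\label{s:cycles}

Let $(e,d)$ be as in Theorem~\ref{t:simons}. The two parts of the next result
are \cite[Theorem~5.1]{BW} and \cite[Theorem~4.6]{BW}, respectively.

\begin{theorem}\label{t:cycles}
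\begin{enumerate}
\item\label{i:phantom} The set of phantom cycles of $f$ is
$e+Y^\perp=S^{-1}(d)$. In particular, it is nonempty, it is infinite when
$\Fix R\neq\{0\}$, and $d$ is the only phantom gap vector. Moreover,
$(e_h,d_h)=(e,d)$.
\item\label{i:classical} For each $z\in X$, these four conditions are
equivalent:
\begin{enumerate}
\item[\textup{(a)}] $z=\Prox_fRz$.
\item[\textup{(b)}] $f^*(Sz)+f(z)+\frac12\|Sz\|^2=0$.
\item[\textup{(c)}] $Sz=d$ and $f(z)=h(z)$.
\item[\textup{(d)}] $Sz=d$ and $f(z)=h(e)$.
\end{enumerate}
\end{enumerate}
\end{theorem}

\begin{proof}
Let $z\in X$. Lemmas~\ref{l:linear}\ref{i:S} and~\ref{l:h} give
$h^*(Sz)=f^*(Sz)$ and $\scal{z}{Sz}=-\frac12\|Sz\|^2$. So the Fenchel--Young
inequality and $h\leq f$ yield
\begin{equation}\label{e:chain}
-\tfrac12\|Sz\|^2\;\leq\;h(z)+f^*(Sz)\;\leq\;f(z)+f^*(Sz).
\end{equation}
By Fact~\ref{f:convex}\ref{i:FY}, $z$ is a cycle of $h$ exactly when the first
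inequality is an equality, and a cycle of $f$ exactly when both are.

\ref{i:phantom}: Adding an element of $Y^\perp$ to $z$ changes neither $Sz$ nor
$h(z)$. Hence $z$ is a cycle of $h$ if and only if its orthogonal projection
onto $Y$ is. By Theorem~\ref{t:simons}, the only cycle of $h$ in $Y$ is $e$. The
cycles of $h$ thus form the set $e+Y^\perp=e+\ker S=S^{-1}(d)$. Since $h^*=f^*$
on $Y$, replacing $f$ by $h$ affects neither the hypothesis in
\eqref{e:standing} nor condition \ref{i:d} of Theorem~\ref{t:simons}. Therefore
$(e_h,d_h)=(e,d)$.

\ref{i:classical}: Each of (a) and (b) says that both inequalities in
\eqref{e:chain} are equalities. By \ref{i:phantom}, the first is an equality if
and only if $Sz=d$. In that case $f^*(Sz)$ is finite, so the second is an
equality if and only if $f(z)=h(z)$. Also, $Sz=d$ implies $z-e\in Y^\perp$, and
hence $h(z)=h(e)$.
\end{proof}

The statement on Attouch--Th\'era duality \cite[Theorem~3.5]{BW} is a
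reformulation of part \ref{i:phantom}.

\begin{corollary}
Consider the inclusions
\[
(P)\quad 0\in\partial h(x)+(\Id-R)x,
\qquad\qquad
(D)\quad 0\in\partial(f^*+\iota_Y)(y)+(\Id-R)^{-1}y .
\]
Then $e$ is the unique solution of $(P)$ in $Y$, and $d$ is the unique solution
of $(D)$ in $X$.
\end{corollary}

\begin{proof}
Inclusion $(P)$ says that $x$ is a cycle of $h$. Inclusion $(D)$ says that
$y=Sx$ for some $x\in\partial h^*(y)$, that is, $y=Sx$ for some cycle $x$ of
$h$. Apply Theorem~\ref{t:cycles}\ref{i:phantom}.
\end{proof}

Part \ref{i:classical} gives \cite[Theorems~4.8 and~4.10]{BW}.

\begin{corollary}\label{c:special}
Let $z\in X$. Suppose that $f$ is invariant under translations by $\Fix R$, or
that $z$ minimizes $f$. Then $z=\Prox_fRz$ if and only if $Sz=d$.
\end{corollary}

\begin{proof}
It suffices to check that $f(z)=h(z)$. In the first case
$f\infconv\iota_{Y^\perp}=f$, so $h=f$. In the second, the constant $f(z)$
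minorizes $f\infconv\iota_{Y^\perp}$, so $f(z)\leq h(z)\leq f(z)$.
\end{proof}

\begin{example}[the geometry conjecture]
Let $f=\iota_C$, where $C\subseteq X$ is nonempty, closed and convex. Then
$f^*(0)=0$, so \eqref{e:standing} holds, with
$h=\iota_{\overline{C+Y^\perp}}$, and $\Prox_f$ is the projection $P_C$. By
Corollary~\ref{c:special}, the classical cycles form the set $C\cap S^{-1}(d)$,
as in \cite[Theorem~7]{Simons1}.

Now let $X=H^m$ for a Hilbert space $H$, let $C=C_1\times\cdots\times C_m$, and
let $R(x_1,\ldots,x_m)=(x_m,x_1,\ldots,x_{m-1})$. Then $d\in Y$ means
$d_1+\cdots+d_m=0$, and $Sz=d$ means $z_m=z_i+d_1+\cdots+d_i$ for all $i$. The
fixed points of $P_{C_m}\cdots P_{C_1}$ are the last coordinates of the cycles,
so we recover the theorem of \cite{ABRW}:
\[
\Fix(P_{C_m}\cdots P_{C_1})=\bigcap_{i=1}^m\,(C_i+d_1+\cdots+d_i).
\]
\end{example}

\begin{thebibliography}{9}

\bibitem{ABRW}
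S.~Alwadani, H.~H. Bauschke, J.~P. Revalski and X.~Wang,
The difference vectors for convex sets and a resolution of the geometry
conjecture, \emph{Open J. Math. Optim.} 2 (2021), article~5.

\bibitem{ABW}
S.~Alwadani, H.~H. Bauschke and X.~Wang,
Attouch--Th\'era duality, generalized cycles and gap vectors,
\emph{SIAM J. Optim.} 31 (2021), 1926--1946.

\bibitem{BC}
H.~H. Bauschke and P.~L. Combettes,
\emph{Convex Analysis and Monotone Operator Theory in Hilbert Spaces},
second edition, Springer, 2017.

\bibitem{BW}
H.~H. Bauschke and X.~Wang,
Roots of the identity operator and proximal mappings: (classical and phantom)
cycles and gap vectors, arXiv:2201.05189v2, 2022.

\bibitem{LS}
J.-L. Lions and G.~Stampacchia, Variational inequalities,
\emph{Comm. Pure Appl. Math.} 20 (1967), 493--519.

\bibitem{Moreau}
J.-J. Moreau, Proximit\'e et dualit\'e dans un espace hilbertien,
\emph{Bull. Soc. Math. France} 93 (1965), 273--299.

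\bibitem{Simons1}
S.~Simons, $m$th roots of the identity operator and the geometry conjecture,
arXiv:2112.09805, 2021.

\bibitem{Simons2}
S.~Simons, Touching multifunctions on a Hilbert space, arXiv:2203.00106, 2022.

\bibitem{Z}
E.~H. Zarantonello, \emph{Solving functional equations by contractive
averaging}, Technical Report 160, Mathematics Research Center, University of
Wisconsin, Madison, 1960.

\end{thebibliography}

\end{document}
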